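# Data-Guided Regulation against Unknown Exosystems of Every Order, with Optimal Gain for Regular LTI Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how closely a causal controller can follow an oracle that sees the future of a disturbance, when the disturbance comes from an unknown linear exosystem and is measured in adversarial noise. The plant is known, linear, exponentially stabilized and possibly time-varying. The oracle is a given linear feedforward law with exponentially decaying weights. Let $\gamma_*$ be the larger of the optimal $H_\infty$ gain and the oracle's own asymptotic noise gain. For each $\gamma>\gamma_*$, we construct one controller whose $\ell_2$ distance from the oracle, on every horizon, is at most $\gamma$ times the norm of the noise plus $C\sqrt n\,D$. Here $n$ is the order of the exosystem, and $D$ bounds its output over the horizon and the oracle's preview. Neither the controller nor $C$ depends on $n$, $D$, the exosystem or the horizon. No excitation or spectral condition is needed.

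For rational time-invariant plants that are regular, meaning that the usual rank conditions hold on the unit circle, no finite-gain controller improves on $\gamma_*$. For these plants the order $\sqrt n\,D$ is also optimal, unless the oracle is strictly causal. Under a small-gain condition, the upper bound extends to sampled plants with Lipschitz nonlinearities and gives a condition for funnel invariance.

## I. Nomenclature

| Symbol | Meaning |
|---|---|
| $\lvert x_t\rvert$, $\lVert x\rVert$ | norm of a sample, and $\ell_2$ norm of a sequence |
| $x^T$, $\lVert x\rVert_T$ | truncation of $x$ to $0\le t<T$, and its norm |
| $\langle x,y\rangle$ | real part of the $\ell_2$ inner product |
| $\lVert X\rVert$, $X^*$ | induced norm and adjoint of an operator |
| $\mathbb T$, $\int$ | unit circle, and integral over it with total mass one |
| $h*x$ | convolution of $x$ with the coefficients of $h(z)=\sum_jh_jz^j$ |
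| $\lVert h\rVert$ | $\ell_2$ norm of the coefficients of $h$ |
| $F^\dagger$ | pseudoinverse of $F$ |

## II. Introduction

A vehicle that meets an unfamiliar disturbance has to learn it while it flies. Its safety depends on the error accumulated during learning, and on how much the learning loop amplifies noise and unmodeled effects. A designer needs both quantities before the disturbance is known.

For a known exosystem, the internal model principle [1] is the basis of regulation, and its cost in robustness is well understood. Cevik and Schumacher [2] and Stoorvogel, Saberi and Sannuti [3] show that regulation adds to the $H_\infty$ problem a static condition at each exosystem frequency. Lindquist and Yakubovich [4] treat known frequencies that cannot be cancelled completely.

Adaptive internal models address unknown frequencies [5, 6] and unknown order [7]. Jafari et al. [8] reduce noise amplification by lengthening the adaptive filter, an idea that we also use. Bin, Marconi and Teel [9] obtain robust regulation with a least-squares identifier under persistent excitation. Recently, Li and Weiss [10] have shown convergence to a known-frequency regulator for an unknown number of harmonics in Gaussian noise. Zha and Zhang [11] regulate uncertain time-varying plants with stable zero dynamics, without excitation. To our knowledge, this literature provides neither the best achievable gain nor a transient bound that is uniform over all exosystems of a given order.

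Online learning gives finite-time bounds for prediction and tracking [12–14]. These also cover driven or drifting dynamics, but they grow with the horizon. Regret-optimal control and imitation of a clairvoyant controller [15, 16] bound the excess cost by a multiple of the disturbance energy, which grows linearly for a persistent disturbance.

Our starting point is the work of Rahimi and Mesbahi [17], which builds on [18]. They call a system rapidly regularizable when a feedforward law that knows the disturbance keeps it inside a funnel. They then imitate that law from a single trajectory. Their setting combines time-varying dynamics, unmatched disturbances and a Lipschitz remainder, so the target is an oracle's trajectory rather than zero error. Their identification argument assumes distinct eigenvalues and neglects errors in the data. It leaves open how much is lost by not knowing the exosystem when the data are inexact.

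### A. Statement of contribution

We consider a known, exponentially stabilized linear plant and a given linear oracle with exponentially decaying weights.

1. For every $\gamma$ above an explicit threshold $\gamma_*$, one controller follows the oracle with noise gain $\gamma$ and transient $C\sqrt n\,D$ (Theorem 9). This holds for all orders $n$, output bounds $D$ and horizons. The plant may be time-varying or non-minimum-phase, and the disturbance may be unmatched. The exosystem may have repeated, clustered or unstable eigenvalues.
2. For regular rational time-invariant plants and finite-gain controllers, the threshold is exact. The order of the transient is also exact unless the oracle is strictly causal (Theorem 4).
3. Suppose the total disturbance is measured and the control-to-output map is bounded below. Then one controller is arbitrarily close to $H_\infty$-optimal and has regret $O(nD^2)$ against the clairvoyant optimum on noise-free exosystem outputs of any finite duration (Corollary 10).
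4. Under a small-gain condition, the bound holds for sampled plants with a globally Lipschitz remainder (Corollary 11).

The maximum that defines $\gamma_*$ has the form found for known exosystems in [2, 3]. What is new is that one controller attains it for all exosystems at once, with a uniform transient. The proof turns least squares into an internal model that is almost passive with respect to every exosystem and tolerates any fixed delay.

### B. Outline

Section III states the problem. Section IV defines uniform regularizability and proves the lower bounds. Section V constructs the controller and proves the main theorem. Section VI gives an example, and Section VII concludes.

## III. Problem Statement

Signals are sequences indexed by $t=0,1,\dots$ with values in complex Hilbert spaces. An operator $(Xx)_t=\sum_iX_{ti}x_i$ is *localized* if $\|X_{ti}\|\le c\rho^{|t-i|}$ for some $c$ and some $\rho<1$. It has *preview* $p$ if $X_{ti}=0$ for $i>t+p$. Preview $0$ means causal, and preview $-1$ means strictly causal. A bounded operator is *banded*, with bandwidth $l$, if $X_{ti}=0$ for $|t-i|>l$.

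**Definition 1.** An *exosignal of order $n\ge1$* is a sequence with $s_t=\Theta S^t\theta_0$ for $t<T_0$ and $s_t=0$ for $t\ge T_0$. The matrix $S\in\mathbb C^{n\times n}$, the vector $\theta_0$, the linear map $\Theta$ and the time $T_0\le\infty$ are arbitrary. We write $\mathcal S(n,D)$ for those with $T_0<\infty$ and $|s_t|\le D$ for all $t$.

The class $\mathcal S(n,D)$ is preserved by restricting to an interval or an arithmetic progression and renumbering from zero.

We study the system
$$y=s+Nw,\qquad \zeta=Gw+P(v-Qs).\tag{1}$$
Here $s$ is an unknown exosignal, $w$ is arbitrary noise, $y$ is the measurement and $v$ is the control. The oracle applies $v=Qs$. Thus $\zeta$ is the difference between the regulated output and the one the oracle obtains without noise. The direct effect of the exosystem on the plant cancels in this difference.

**Assumption 2.** The operators $G,P,N,Q$ are known and localized. The first three are causal, and $Q$ has preview $p\in\{0,1,\dots,\infty\}$.

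A controller is any map $y\mapsto v$, possibly nonlinear, in which $v_t$ depends only on $y_0,\dots,y_{t-1}$. It is *admissible* if it has finite gain: $\|v\|\le g\|y\|$ for some $g$ and all $y\in\ell_2$. By causality, it then satisfies $\|v\|_{T+1}\le g\|y\|_T$.

### A. Sampled Nonlinear Plants

In this subsection $t$ is continuous and $k$ counts samples. As in [17], let the deviation from a nominal trajectory satisfy
$$\dot\eta=A(t)\eta+B(t)v+E\phi(t,q)+F(\dot\theta+d),\qquad q=C_q(t)\eta+D_qv,\qquad \dot\theta=\tilde S\theta.\tag{2}$$
The coefficients are bounded. The matrix $A(t)$ includes the offline feedback and is uniformly exponentially stable. The known function $\phi$ is continuous, and globally $1$-Lipschitz in $q$. The signal $d$ is an unstructured disturbance.

Let $I_k=[k\Delta t,(k+1)\Delta t)$. Subtract a quadrature of the known terms from the increment of $\eta$ over $I_k$, and apply $F^\dagger$. This gives
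$$y_k=s_k+F^\dagger F\int_{I_k}d(t)\,dt+\nu_k,\qquad s_k=F^\dagger F(S-I)S^k\theta_0,\qquad S=e^{\tilde S\Delta t},$$
where $\nu$ collects the quadrature and sensor errors.

Regard each continuous-time signal as the sequence of its restrictions to the $I_k$, with the $L_2$ norm [19]. Fix a localized law $Q$. Let $(\eta^\star,q^\star)$ solve (2) from the same initial state with $v=Qs$ and $d=0$, and put $\tilde\phi=\phi(t,q)-\phi(t,q^\star)$. For weights $\kappa,\gamma>0$, the signals
$$w=(\kappa\tilde\phi,\ \gamma d,\ \gamma\nu),\qquad \zeta=\big(\kappa(q-q^\star),\ \eta-\eta^\star\big)\tag{3}$$
satisfy (1) with operators that meet Assumption 2.

## IV. Uniformly Regularizable Systems

**Definition 3.** System (1) is *uniformly regularizable at level $\gamma$* if there are an admissible controller and a constant $C$ such that
$$\|\zeta\|_T\le\gamma\|w\|_T+C\sqrt n\,D,\qquad D=\sup_{t<T+p}|s_t|,\tag{4}$$
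for all $n$, $w$ and $T$, and every exosignal $s$ of order $n$ for which $D$ is finite.

Two gains govern this property. The first is
$$\gamma_c=\inf\{\|G+PKN\|:\ K\text{ localized and strictly causal}\}.$$
It is the best gain of the laws $v=Qs+K(y-s)$, which know $s$ exactly. The second is
$$\gamma_o=\lim_{t_0\to\infty}\ \sup\{\|(G+PQN)w\|:\ \|w\|\le1,\ w_t=0\text{ for }t<t_0\}.$$
It is the asymptotic gain of the oracle's law when that law is fed the noisy signal $y$. We set
$$\gamma_*=\max\{\gamma_c,\gamma_o\}.$$

For a time-invariant operator we write $X_{ti}=X_{t-i}$ and $X(z)=\sum_jX_jz^j$. If all four operators are time-invariant, the effect of the initial time decays exponentially, and $\gamma_o=\max_{\mathbb T}\|G(z)+P(z)Q(z)N(z)\|$.

We call (1) *regular LTI* if the following hold: the four operators are time-invariant, $G,P,N$ are real rational matrices, and on $\mathbb T$ the matrix $P(z)$ has full column rank and $N(z)$ has full row rank.

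**Theorem 4.** *Let (1) be regular LTI and satisfy Assumption 2.*

*(a) Suppose an admissible controller achieves $\|\zeta\|_T\le\gamma\|w\|_T+\beta(s)$, with $\beta(s)<\infty$, for all $w$ and $T$ and all signals $s_t=\lambda^ts_0$ with $|\lambda|=1$. Then $\gamma\ge\gamma_*$.*

*(b) Suppose $Q$ is not strictly causal. There are $c>0$ and $n_0$ such that, for every admissible controller, $n\ge n_0$ and $D>0$, some $n$-periodic exosignal of order $n$ with $|s_t|=D$ gives $\|\zeta\|\ge c\sqrt n\,D$ with $w=0$.*

*Proof.* (a) Take $w_t=\lambda^t\xi$ with $|\xi|=1$, and $s_t=-\lambda^tN(\bar\lambda)\xi$. Then $y$ decays exponentially, so $v\in\ell_2$. Hence $\zeta_t$ equals $\lambda^t(G+PQN)(\bar\lambda)\xi$ up to an $\ell_2$ sequence. Divide the assumed bound by $\sqrt T$, let $T\to\infty$, and maximize over $\lambda$ and $\xi$. This gives $\gamma\ge\gamma_o$.

The bound $\gamma\ge\gamma_c$ is a form of the known fact that nonlinear control does not improve the $H_\infty$ optimum [20]. We use the model-matching distance formula [21, Ch. 8], in its discrete-time form. Under our rank conditions it states that, on $\ell_2(\mathbb Z)$,
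$$\inf_K\|G+PKN\|=\sup_w\inf_x\|Gw+Px\|.\tag{5}$$
Here $K$ ranges over stable, strictly causal rational matrices. The signal $w$ satisfies $\|w\|\le1$ and $(Nw)_t=0$ for $t<0$, and $x\in\ell_2$ satisfies $x_t=0$ for $t\le0$. The left side is at least $\gamma_c$.

Fix any $w\in\ell_2(\mathbb Z)$ with $(Nw)_t=0$ for $t<0$. Start the system at time $-T$, with $s=0$ and the part of $w$ on $[-T,\infty)$. As $T\to\infty$, the norm of the measurements at negative times tends to zero. By admissibility, so does the norm of the controls at times $t\le0$. Therefore $\inf_x\|Gw+Px\|\le\gamma\|w\|+\beta(0)$. Scaling $w$ removes $\beta(0)$, and (5) gives $\gamma\ge\gamma_c$.

(b) Choose $k\ge0$ and a unit vector $\xi$ with $Q_{-k}\xi\ne0$. Let $s_t=D\sigma_{t\bmod n}\xi$, with independent uniform signs $\sigma_0,\dots,\sigma_{n-1}$. This signal is generated by a cyclic shift of order $n$. Put $x=v-Qs$.

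For $t<n-k$, the control $v_t$ does not depend on $\sigma_{t+k}$. The coefficient of this sign in $(Qs)_t$ is $D\sum_{j\ge0}Q_{-k-jn}\xi$, whose norm is at least $D|Q_{-k}\xi|/2$ for large $n$. Averaging shows that some choice of signs has
$$\|x\|^2\ge(n-k)D^2|Q_{-k}\xi|^2/4.$$
By the rank condition, $P$ has a two-sided left inverse $P^+$ with exponentially decaying coefficients. By admissibility, $x$ grows at most polynomially. Hence $x=P^+\zeta$, and $\|\zeta\|\ge\|x\|/\|P^+\|$. ∎

The proof of (a) needs only $s=0$ and one sinusoid, whose frequency is determined by the system. Revealing that frequency to the controller would not lower the threshold.

For sufficiency, we combine the two gain conditions into one quadratic inequality. This is an operator version of the elimination lemma of [22].

**Lemma 5.** *Let $G_0,P_0,N$ be localized, with $NN^*$ invertible, $\|G_0\|<\gamma$ and $\|G_0+P_0N\|<\gamma$. There are a banded operator $H$ and $\alpha\in(0,1]$ such that, for all $w,a\in\ell_2$ and $u=H(Nw-a)$,*
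$$\|G_0w+P_0a\|^2+2\langle a,u\rangle+3\alpha(\|a\|^2+\|u\|^2)\le\gamma^2\|w\|^2.\tag{6}$$

*Proof.* Put $G_1=G_0+P_0N$ and $R_j=\gamma^2I-G_j^*G_j$ for $j=0,1$. Both $R_j$ are positive and invertible. Define
$$\Sigma=NR_0^{-1}N^*,\qquad W=R_0^{-1}N^*\Sigma^{-1},\qquad H_0=\Sigma^{-1}-P_0^*G_0W.$$
Let $b=Nw-a$ and $w'=w-Wb$. Since $NW=I$, we have $Nw'=a$ and $G_0w+P_0a=G_0Wb+G_1w'$. Also $(\gamma^2I-G_1^*G_0)W=N^*H_0$. Expanding the squares gives
$$\gamma^2\|w\|^2-\|G_0w+P_0a\|^2-2\langle a,H_0b\rangle=\langle Wb,R_0Wb\rangle+\langle w',R_1w'\rangle.$$
The right side is at least $c(\|w\|^2+\|a\|^2)$ for some $c>0$, because $w=w'+Wb$ and $a=Nw'$.

Localized operators are norm limits of banded ones. Such limits are closed under sums, products and adjoints. The inverse of a positive invertible operator is a norm limit of polynomials in that operator. Hence $H_0$ is a norm limit of banded operators.

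Replace $H_0$ by a banded $H$ so close that the lower bound holds with $c/2$. Since $\|u\|^2$ is at most a constant times $\|w\|^2+\|a\|^2$, inequality (6) follows for small $\alpha$. ∎

It remains to build an estimate of $s$ whose error $a$ makes $\langle a,u\rangle$ almost nonnegative. Because $H$ and $Q$ need not be causal, this estimate must be available well in advance.

## V. Data-Guided Regulation with a Least-Squares Internal Model

The controller is built from the following predictor. Its coefficients are scalars, even when the data are vectors.

> **Algorithm 1 (least squares with restarts).** The parameters are $\epsilon\in(0,1]$ and a number of lags $1\le m\le\infty$. Put $\tau=\epsilon/20$. The input is a sequence $r$.
>
> 1. Predict $\hat r_t=0$ up to and including the first $t$ with $r_t\ne0$. This is epoch $0$.
> 2. Begin a new epoch. Let $\mu$ be the total squared prediction error so far. Renumber time from $k=0$, and treat earlier samples as zero.
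> 3. At time $k$, let $h^k$ minimize $J_k(h)=\mu\|h\|^2+\|h*r\|_k^2$ over polynomials with $h_0=1$ and degree at most $m$. Denote the minimum by $V_k$. Predict $\hat r_k=-\sum_{j\ge1}h^k_jr_{k-j}$.
> 4. Read $r_k$. If $V_{k+1}>(1+\tau)\mu$, go to step 2. Otherwise increase $k$ and go to step 3.

The minimizer $h^k$ has degree at most $k$. On any finite horizon, $m=\infty$ therefore acts like a large finite $m$.

Let $\mathcal P_L$ run a separate copy of Algorithm 1 on each residue class modulo $L$. Then $(\mathcal P_Lr)_t$ depends only on samples $r_i$ with $i\le t-L$. For finite preview, the regulator is
$$u=H(y-\hat s),\qquad \hat s=\mathcal P_L(\hat s+u/\alpha),\qquad v=Q\hat s+K(y-\hat s).\tag{7}$$
Here $K$ is a suboptimal $H_\infty$ design, $H$ and $\alpha$ come from Lemma 5, and $\epsilon=\alpha^2$. The proof of Theorem 9 fixes $L$ and adjusts $Q$ on an initial interval.

### A. Informativity of the Data without Excitation

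The data need not identify $S$. We show that they suffice for prediction. The first step finds a filter that leaves only $O(nD^2)$ of the energy of an exosignal and barely amplifies anything else.

The functions $\psi_M$ below are the complements of the Christoffel filters of Ostrovskii [23, Prop. 2.1]. We mix them over scales and take a causal factor.

**Lemma 6.** *For each $\delta\in(0,1]$ there is $c_\delta$ such that every $s\in\mathcal S(n,D)$ admits a scalar polynomial $h$ with*
$$h(0)=1,\qquad \deg h\le c_\delta n^2\log(2n),\qquad \max_{\mathbb T}|h|^2\le1+\delta,\qquad \|h*s\|^2\le c_\delta nD^2.$$

*Proof.* Let $f(z)=\sum_ts_tz^t$ and $\chi(z)=\det(I-zS)$. By the Cayley–Hamilton theorem, $(\chi*s)_t=0$ for $n\le t<T_0$.

*One scale.* Let $M>\max\{n,2\}$ be an integer. Take an orthonormal basis $g_1,\dots,g_{M-n}$ of the space of polynomials $\chi g$ with $\deg g<M-n$, and put
$$\psi_M=\frac1M\sum_i|g_i|^2.$$
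For $z\in\mathbb T$, the number $M\psi_M(z)$ is the largest squared modulus at $z$ of a unit vector in this space. These polynomials have degree below $M$. Hence
$$0\le\psi_M\le1,\qquad \int(1-\psi_M)=\frac nM,\qquad \psi_M\ge\frac{|\chi|^2}{M\|\chi\|^2}.\tag{8}$$

Each $(g_i*s)_t$ vanishes for $M-1\le t<T_0$ and for $t\ge T_0+M-1$. Fewer than $2M$ times remain. At each of them, Bessel's inequality gives $\sum_i|(g_i*s)_t|^2\le MD^2$. By Parseval's identity,
$$\int\psi_M|f|^2\le2MD^2.\tag{9}$$

By (8), the set $U_M=\{\psi_M<1/2\}$ has measure at most $2n/M$. On $\mathbb T$, the function $|\chi|$ is a constant multiple of $\prod_{j=1}^n|z-z_j|$ for some points with $|z_j|\le1$. So (8) also gives
$$\log\frac1{\psi_M}\le\log M+2\sum_{j=1}^n\log\frac2{|z-z_j|}.$$
The set $\{z\in\mathbb T:|z-z_j|<x\}$ has measure at most $x$. Therefore
$$\int_{U_M}\log\frac2{|z-z_j|}\le\int_0^\infty\min\Big\{\frac{2n}M,\,2e^{-x}\Big\}\,dx=\frac{2n}M\Big(1+\log\frac Mn\Big),$$
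and consequently
$$\int_{U_M}\log\frac1{\psi_M}\le\frac{10n^2\log M}M.\tag{10}$$

*Mixing scales.* Put $M_0=\lceil80n/\delta\rceil$ and $M_j=2^jM_0$. Let $k$ be the first index for which the right side of (10), at $M=M_k$, is at most $\delta/4$. Then $M_k\le c_\delta n^2\log(2n)$ for a suitable $c_\delta$. Define
$$\Psi=\sum_{j=0}^k\omega_j\psi_{M_j},\qquad \omega_j=4^{-j}\Big/\sum_{i=0}^k4^{-i}\ \in\ \big[\tfrac34\,4^{-j},\ 4^{-j}\big].$$
By (8) and (9),
$$0\le\Psi\le1,\qquad \int(1-\Psi)\le n/M_0,\qquad \int\Psi|f|^2\le4M_0D^2.$$

Outside $U_{M_j}$ we have $\Psi\ge4^{-j-1}$. Everywhere we have $\Psi\ge4^{-k-1}\psi_{M_k}$. Also $\log(1/x)\le2(1-x)$ on $[1/4,1]$. Considering the first $j$, if any, with $z\notin U_{M_j}$ gives
$$\log\frac1\Psi\le2(1-\Psi)+\log4\sum_{j=0}^k(j+2)\mathbf 1_{U_{M_j}}+\mathbf 1_{U_{M_k}}\log\frac1{\psi_{M_k}}.$$
Since $\sum_{j\ge0}(j+2)2^{-j}=6$, integration yields
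$$\int\log\frac1\Psi\le(2+12\log4)\frac n{M_0}+\frac\delta4\le\frac\delta2.$$

By the Fejér–Riesz theorem, $\Psi=|g|^2$ on $\mathbb T$ for a polynomial $g$ of degree below $M_k$ with no zeros in the open disc. Jensen's formula gives $|g(0)|^2=\exp\int\log\Psi\ge e^{-\delta/2}$. The polynomial $h=g/g(0)$ satisfies $|h|^2\le e^{\delta/2}\le1+\delta$ on $\mathbb T$, and $\|h*s\|^2=\int|hf|^2\le8M_0D^2$. ∎

The usual analysis of online least squares loses a logarithm of the horizon. The shift structure of the regressors lets us avoid this. The determinant relation used below is familiar from fast recursive least squares [24].

**Lemma 7.** *In every epoch after epoch $0$, the errors $e_k=r_k-\hat r_k$ satisfy*
$$\frac\mu{V_k}|e_k|^2\le V_{k+1}-V_k\le|e_k|^2.$$

*Proof.* We may take $m$ finite. Let $R\succeq\mu I$ be the matrix of the form $J_k$ in the variables $h_0,\dots,h_m$. Let $\Gamma_k$ be the matrix of its restriction to $h_0=0$. Since $J_k(h)=J_{k+1}(zh)$, its restriction to $h_m=0$ has matrix $\Gamma_{k+1}$. Schur complements give
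$$\frac{\det R}{\det\Gamma_k}=\min_{h_0=1}J_k(h)=V_k,\qquad \frac{\det R}{\det\Gamma_{k+1}}=\min_{h_m=1}J_k(h)\ge\mu.$$
As $\Gamma_{k+1}\succeq\Gamma_k$, every eigenvalue of $\Gamma_k^{-1}\Gamma_{k+1}$ is at least one. Their product is at most $V_k/\mu$, so each is at most $V_k/\mu$. Thus every $g$ with $g_0=0$ and degree at most $m$ satisfies
$$|(g*r)_k|^2=J_{k+1}(g)-J_k(g)\le(V_k/\mu-1)J_k(g).\tag{11}$$

Optimality of $h^k$ gives $J_k(h^k+g)=V_k+J_k(g)$. Since $e_k=(h^k*r)_k$, it follows that
$$V_{k+1}-V_k=\min_g\big\{J_k(g)+|e_k+(g*r)_k|^2\big\}.$$
Taking $g=0$ proves the upper bound. By (11) and the Cauchy–Schwarz inequality, $|e_k|^2$ is at most $V_k/\mu$ times the expression in braces. This proves the lower bound. ∎

**Proposition 8.** *For each $\epsilon\in(0,1]$ there is $C_\epsilon$ such that, if $m\ge C_\epsilon n^2\log(2n)$, then for all $r$, $L$, $T$ and $s\in\mathcal S(n,D)$,*
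$$\|r-\mathcal P_Lr\|_T^2\le(1+\epsilon)\|r-s\|_T^2+C_\epsilon LnD^2,\tag{12}$$
$$\|\mathcal P_Lr\|_{T+L}\le3\|r\|_T.\tag{13}$$
*If $\alpha=\sqrt\epsilon$ and $\hat s=\mathcal P_L(\hat s+u/\alpha)$ for some sequence $u$, then $a=\hat s-s$ satisfies*
$$-2\langle a^T,u^T\rangle\le\alpha(\|a\|_T^2+\|u\|_T^2)+C_\epsilon LnD^2.\tag{14}$$

*Proof.* It suffices to prove (12) for $L=1$ and then sum over the residue classes. Cut the last epoch at time $T$. For epoch $j$, let $\mu_j$ be the total squared error before it, $Z_j$ the squared error in it, and $X_j$ the energy of $r-s$ in it.

Consider an epoch $j\ge1$ of length $k$. We have $V_0=\mu_j$ and $V_i\le(1+\tau)\mu_j$ for $i<k$. Lemma 7 gives $Z_j\le(1+\tau)(V_k-\mu_j)$. Apply Lemma 6, with $\delta=\tau^2$, to the part of $s$ in this epoch. The resulting filter $h$ gives
$$V_k\le J_k(h)\le(1+\tau^2)\mu_j+\Big(\sqrt{(1+\tau^2)X_j}+\sqrt{c_\delta n}\,D\Big)^2.$$
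Using $(x+y)^2\le(1+\tau)x^2+(1+1/\tau)y^2$, we obtain
$$Z_j\le(1+\tau)^3X_j+2\tau^2\mu_j+B_0,\tag{15}$$
where $B_0$ is $nD^2$ times a constant depending only on $\tau$. Epoch $0$ has at most one nonzero error, and its prediction is zero. So (15) also holds there, provided $B_0\ge(1+1/\tau)D^2$.

Put $Z=\sum_jZ_j$. By Lemma 7, a completed epoch has $Z_j>\tau\mu_j$, and hence $\mu_{j+1}>(1+\tau)\mu_j$. It follows that $\sum_j\mu_j\le2Z/\tau$.

Let $j_0$ be the last index with $\tau^2\mu_{j_0}\le B_0$. It exists because $\mu_0=0$. For later epochs, $B_0<\tau^2\mu_j$. Summing (15) gives
$$Z=\mu_{j_0}+\sum_{j\ge j_0}Z_j\le\frac{B_0}{\tau^2}+B_0+(1+\tau)^3\|r-s\|_T^2+6\tau Z.$$
Since $(1+\tau)^3\le(1+20\tau)(1-6\tau)$ for $\tau\le1/20$, this proves (12).

For (13), apply (12) with $s=0$ to the input $r^T$. The predictions before time $T+L$ are the same for $r^T$ and $r$, and $1+\sqrt2<3$.

For (14), put $e=u/\alpha$ and $r=\hat s+e$. Then $r-\mathcal P_Lr=e$ and $r-s=e+a$. Dividing (12) by $1+\epsilon$ gives
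$$(1-\epsilon)\|e\|_T^2\le\|e+a\|_T^2+C_\epsilon LnD^2.$$
Expand the square and multiply by $\alpha\le1$. ∎

### B. Convergence Property of the Regulator

Inequality (14) is an integral quadratic constraint in the sense of [25]. The multiplier $H$ is noncausal, so stability of the loop does not follow from (6) and (14) alone. We obtain it from the delay $L$.

**Theorem 9 (main result).** *Under Assumption 2, system (1) is uniformly regularizable at every level $\gamma>\gamma_*$. The controller and the constant $C$ in (4) depend only on $G,P,N,Q$ and $\gamma$. They can be chosen so that also*
$$\|v-Qs\|_T\le C\big(\|w\|_T+\sqrt n\,D\big).\tag{16}$$
*If $p<\infty$ and only orders $n\le\bar n$ must be covered, the same $C$ is achieved with $O(\bar n^2\log(2\bar n))$ adaptive coefficients.*

*Proof.* We use $m=\infty$, or, for the last assertion, the finite $m$ that Proposition 8 requires for $\bar n$.

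*Step 1: reductions.* Fix a banded, strictly causal $K$ with $\|G+PKN\|<\gamma$.

First, enlarge the system. Replace $w$ by $(w,w')$, the measurement by $s+Nw+\epsilon_0w'$, and the output by $(\zeta,\epsilon_0(v-Qs))$. For small $\epsilon_0>0$, both $\|G+PKN\|$ and $\gamma_o$ stay below $\gamma$, and the new $NN^*$ is invertible. Estimate (4) for the enlarged system, with $w'=0$, gives (4) and (16) for the original one. With $s=0$, $w=0$ and $w'=y/\epsilon_0$, it gives $\|v\|\le\gamma\epsilon_0^{-2}\|y\|$, which is admissibility. We work with the enlarged system from now on.

Second, it suffices to prove
$$\|\zeta\|\le\gamma\|w\|+C\sqrt n\,D\qquad\text{for }s\in\mathcal S(n,D),\ w\in\ell_2.\tag{17}$$
Indeed, if $p<\infty$, replacing $(s,w)$ by $(s^{T+p},w^T)$ does not change $\zeta^T$. If $p=\infty$, use $(s^{T'},w^T)$ and let $T'\to\infty$.

Third, we may assume $\|G+PQN\|<\gamma$. Let $\varphi_t$ be $0$ up to time $t_0$, rise linearly to $\pi/2$ at time $2t_0$, and stay there. Let $\Xi_0$ and $\Xi_1$ multiply by $\cos\varphi_t$ and $\sin\varphi_t$. Their commutators with a fixed localized operator have norm $O(1/t_0)$. Hence $\tilde Q=K\Xi_0^2+Q\Xi_1^2$ satisfies
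$$G+P\tilde QN=\Xi_0(G+PKN)\Xi_0+\Xi_1(G+PQN)\Xi_1+O(1/t_0).$$
The map $x\mapsto(\Xi_0x,\Xi_1x)$ is an isometry, and $\Xi_1x$ vanishes before $t_0$. So $\|G+P\tilde QN\|<\gamma$ for large $t_0$. Replacing $Q$ by $\tilde Q$ keeps the preview and changes $\zeta$ by at most $\|P(Q-K)\|\sqrt{2t_0}\,D$. This is absorbed in $C$.

*Step 2: the loop grows slowly.* Suppose $p<\infty$. Apply Lemma 5 with $G_0=G+PKN$ and $P_0=P(Q-K)$. Let $l\ge1$ be a bandwidth of $H$. Put $\Lambda=3(1+\|H\|/\alpha)$, and choose $\vartheta>0$ with $\vartheta\|H\|\le\alpha/4$. Finally, choose $L>l+p$ so large that
$$\Lambda^{1/(L-l)}<(1+\vartheta^2)^{1/(2l)}.\tag{18}$$

Use the regulator (7) with $\epsilon=\alpha^2$. The value $\hat s_t$ depends on $y$ and $\hat s$ only up to time $t-L+l<t-p$. The recursion is therefore explicit, and $v_t$ depends only on $y_0,\dots,y_{t-1}$. With $a=\hat s-s$, we have
$$u=H(Nw-a),\qquad \zeta=G_0w+P_0a.$$

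By (13), $\|\hat s\|_{T+L}\le\Lambda(\|\hat s\|_{T+l}+\|y\|)$ for every $T$. Since $y,s\in\ell_2$, it follows that $\|a\|_T=O(\Lambda^{T/(L-l)})$.

Call $T$ *good* if $\|a^{T+l}-a^T\|\le\vartheta\|a\|_T$. There are arbitrarily large good times. Otherwise $\|a\|_{T+l}^2>(1+\vartheta^2)\|a\|_T^2$ for all large $T$, which contradicts the growth bound because of (18).

*Step 3: the energy estimate.* Let $T$ be good, and put $\tilde u=H(Nw-a^T)$. Before time $T$, the difference $u-\tilde u$ equals $-H(a^{T+l}-a^T)$. Hence $\|u-\tilde u\|_T\le(\alpha/4)\|a\|_T$. Using (14),
$$\begin{aligned}-2\langle a^T,\tilde u\rangle&\le\tfrac32\alpha\|a\|_T^2+\alpha\|u\|_T^2+C_\epsilon LnD^2\\&\le2\alpha\big(\|a\|_T^2+\|\tilde u\|^2\big)+C_\epsilon LnD^2.\end{aligned}$$
Add this to (6) for the pair $(w,a^T)$:
$$\|G_0w+P_0a^T\|^2+\alpha\|a\|_T^2\le\gamma^2\|w\|^2+C_\epsilon LnD^2.$$
Letting $T\to\infty$ through good times shows that $a\in\ell_2$ and proves (17). The regulator has $Lm$ adaptive coefficients, and $L$ does not depend on the order. This proves the last assertion of the theorem.

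*Step 4: infinite preview.* Fix $\gamma'<\gamma$ above both $\|G+PKN\|$ and $\|G+PQN\|$. Let $Q^{(k)}$ keep only the entries $Q_{t,t+k}$, so that $\|Q^{(k)}\|\le c\rho^k$. Write $Q=Q'+\sum_{k>p'}Q^{(k)}$, with $p'$ so large that
$$\|G+PQ'N\|<\gamma',\qquad 3\|P\|\|N\|\sum_{k>p'}\|Q^{(k)}\|\le\gamma-\gamma'.$$
Take the controller of Steps 2 and 3 for $(Q',\gamma')$. Add to its output the signal $\sum_{k>p'}Q^{(k)}\mathcal P_{k+1}y$, using predictors with $\epsilon=1$. Each term is strictly causal in $y$, and the series converges by (13). By (12),
$$\|\mathcal P_{k+1}y-s\|\le3\|N\|\|w\|+\sqrt{C_1(k+1)n}\,D.$$
Since $\sum_k\rho^k\sqrt{k+1}<\infty$, the triangle inequality gives (17). ∎

For regular LTI systems, Theorems 4 and 9 show that $\gamma_*$ is exactly the infimal level of uniform regularizability. Under Assumption 2 alone, taking $w=0$ and $s$ bounded gives $\zeta\in\ell_2$, so the output converges to the oracle's.

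The next result takes the oracle to be the best control in hindsight. In this case, not knowing the exosystem costs nothing in gain.

**Corollary 10.** *Let the regulated output be $\eta=G(s+w)+Pv$ and the measurement be $y=s+w$. Suppose $G,P$ are causal and localized, and $P^*P$ is invertible. Put $J_*(s)=\min_{v\in\ell_2}\|Gs+Pv\|^2$. For every $\gamma>\gamma_c$, one admissible controller achieves*
$$\|\eta\|\le J_*(s)^{1/2}+\gamma\|w\|+C\sqrt n\,D$$
*for all $n$, $D$, $s\in\mathcal S(n,D)$ and $w\in\ell_2$. When $w=0$, it achieves $\|\eta\|^2-J_*(s)\le C^2nD^2$.*

*Proof.* The inverse of $X=P^*P$ is localized, by the Combes–Thomas argument. Conjugating $X$ by the weights $e^{\beta\min\{t,T\}}$ changes it by $O(|\beta|)$, uniformly in $T$. For small $\beta$ of either sign, the conjugated inverses are therefore uniformly bounded, which forces the entries of $X^{-1}$ to decay exponentially.

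Take $N=I$ and $Q=-X^{-1}P^*G$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the range of $P$. Then $G+PQ=\Pi G=\Pi(G+PK)$ for every $K$, so $\gamma_o\le\gamma_c$. Moreover, $J_*(s)=\|\Pi Gs\|^2$ and $\eta=\Pi Gs+\zeta$. Theorem 9 gives the first bound. When $w=0$, the two summands are orthogonal, which gives the second. ∎

We now return to the nonlinear plant.

**Corollary 11.** *Consider (2) under the hypotheses of Section III.A, and suppose the weighted system (3) has $\gamma_*<1$. Then one sampled-data controller achieves*
$$\|\eta-\eta^\star\|_T\le\gamma\|(d,\nu)\|_T+C\sqrt n\,D,\qquad \sup_{t\le T\Delta t}|\eta(t)-\eta^\star(t)|\le C\big(\|(d,\nu)\|_T+\sqrt n\,D\big)$$
*for all $n=\dim\theta$, $\tilde S$, $\theta_0$, $d$, $\nu$ and $T$ for which $D$ in (4) is finite. Suitable weights $\kappa,\gamma$ exist whenever the linear part of (2) has gain below one from $\phi$ to $q$.*

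*Proof.* Theorem 9 holds for every $w$, including one generated in closed loop. Apply it at a level below one and square the estimate. For some $\beta<1$ and some $c$, this gives $\|\zeta\|_T^2\le\beta\|w\|_T^2+cnD^2$. Since $\|\tilde\phi\|_T\le\|q-q^\star\|_T$,
$$(1-\beta)\kappa^2\|\tilde\phi\|_T^2+\|\eta-\eta^\star\|_T^2\le\gamma^2\|(d,\nu)\|_T^2+cnD^2.$$
This proves the first estimate. Together with (16), it bounds the $L_2$ norms of the inputs that drive $\eta-\eta^\star$. Variation of constants and exponential stability give the second estimate.

For the last claim, take $K=0$ and $\gamma=\kappa^2\to\infty$. Every block of $G$ and of $G+PQN$ tends to zero, except the block from $\kappa\tilde\phi$ to $\kappa(q-q^\star)$. That block has norm below one. ∎

In particular, the state stays in a funnel up to time $T\Delta t$ whenever the oracle's trajectory stays inside with a margin larger than the second bound. The errors $\nu$ need not be small or independent of the state for this bound to hold. They enter through their realized energy.

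## VI. Illustrative Example

The threshold can be computed by hand for the following plant, whose disturbance is unmatched:
$$\eta_{t+1}=\begin{bmatrix}1\\1\end{bmatrix}v_t+\begin{bmatrix}1\\0\end{bmatrix}(s_t+w_{1,t}),\qquad y_t=s_t+w_{1,t}+\sigma w_{2,t},\qquad\sigma\ge0.$$
The best noise-free law is $v=-s/2$. With $\zeta_t=\eta_{t+1}-\eta_{t+1}^\star$, we have
$$G=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad G+PQN=\frac12\begin{bmatrix}1&-\sigma\\-1&-\sigma\end{bmatrix}.$$
The first sample of $w_1$ cannot be compensated, and $K=0$ has gain one. Thus $\gamma_c=1$. The columns of the second matrix are orthogonal, so $\gamma_o=\max\{1,\sigma\}/\sqrt2$. Hence
$$\gamma_*=\max\{1,\ \sigma/\sqrt2\}.$$
For $\sigma\le\sqrt2$, following the oracle on every exosystem leaves the infimal gain unchanged. For larger $\sigma$, sensor noise can imitate an exosignal strongly enough to raise it. In both regimes, the optimal transient at a fixed level above $\gamma_*$ has order $\sqrt n\,D$.

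Exact fitting behaves very differently. In the scalar case, the interpolating estimate of [17] is $\hat S=y_1/y_0$. Its prediction $y_1^2/y_0$ is not bounded by any multiple of the data. Even the true recurrence can be a poor predictor: for a Jordan block of size $n$ at $1$, its error filter $(1-z)^n$ has noise gain $2^n$. The gain in (12) is $\sqrt{1+\epsilon}$ for every $n$.

## VII. Conclusion

For a known, exponentially stabilized linear plant and a localized oracle, one controller follows the oracle on all exosystems, at any noise gain above $\max\{\gamma_c,\gamma_o\}$. The additional error is $O(\sqrt n\,D)$ on every horizon. For regular LTI plants and finite-gain controllers, this threshold is exact. So is the order of the transient, unless the oracle is strictly causal.

We have not shown that the threshold is necessary for time-varying or nonlinear plants, and input constraints are not treated. The constant $C$ is not optimized and may be large near the threshold. Without a bound on the order, the memory of our controller can grow with time.
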